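\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\test}[1]{\langle #1\rangle}
\newcommand{\sig}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}

\title{Hardness of Non-Stationary Perfect Equilibria for Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary equilibria of discounted Markov games (MGs) are PPAD-hard to compute. The usual remedy is to let policies depend on time, but backward induction secures incentives only for an initial stretch of play. In this paper, we ask for a \emph{perfect} equilibrium, whose incentives hold at every step, and show that the remedy then fails. For each fixed discount factor there is a constant $\eps>0$ for which it is PPAD-hard to compute even the \emph{first} policy of an $\eps$-perfect Markov equilibrium in two-player turn-based MGs, however the later policies depend on time. In particular, cyclic equilibria of unrestricted period are PPAD-hard. With $n$ players, and with $\eps$ and $1-\gamma$ inverse polynomial in $n$, the hardness extends to arbitrary history-dependent strategies without a correlation device, even when every stage is a $2\times2$ game. Both results come from a convergence theorem: every instance of a PPAD problem has a polynomial-size threshold network all of whose trajectories encode a solution at every time after an exponential transient.
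\end{abstract}

\section{Introduction}

Markov games (MGs) describe several players who act repeatedly on a common state \citep{shapley,littman}. When rewards are discounted, there is always a \emph{stationary} equilibrium, in which each player uses one policy forever \citep{fink}. Such an equilibrium is also \emph{perfect}: no player wants to deviate at any state, however long the game has been running. Perfection is what makes an equilibrium meaningful for a system that has no final step.

Finding a Nash equilibrium is PPAD-hard already in normal-form games \citep{dgp,cdt}. MGs add a second difficulty. Stationary equilibria remain PPAD-hard when only one player moves at each state, so that every stage is trivial to solve \citep{dgz,jms}.

The standard response is to give up stationarity. Backward induction yields time-dependent policies in polynomial time in turn-based games \citep{jms}, and their correlated counterparts can be learned in general games \citep{dgz}. However, these policies are planned up to a cutoff and are arbitrary afterwards. They form an approximate equilibrium as seen from the start, and players who reach the cutoff may have every reason to deviate. \citet{zgl} proposed \emph{cyclic} equilibria, which are time-dependent and have no cutoff. This raises the question of whether the hardness is caused by stationarity or by perfection.

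\citet{zhu} study a learning dynamics in which $n$ players aggregate their performance over history. Their convergence guarantee needs a condition close to monotonicity, their experiments exhibit cycles, and they close by asking how little common knowledge is enough to coordinate the players. The simplest kind of common knowledge is a clock. A clock also links learning to equilibrium, since a cycle of value iteration, played backwards, is a cyclic equilibrium \citep{zgl}. To prove that a clock does not help, one therefore needs a dynamics in which \emph{every} long-run behavior, cyclic or not, solves a hard problem. We construct such a dynamics. There are three results.
\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=*]
\item Every instance of a PPAD problem has a polynomial-size threshold network that, from every initial point, encodes a solution at all times after an exponential transient (Theorem~\ref{thm:conv}). No monotonicity is assumed.
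\item In two-player turn-based MGs with constant discount and constant accuracy, computing the first policy of a perfect Markov equilibrium is PPAD-hard (Theorem~\ref{thm:markov}). This removes stationarity from the perfect-equilibrium theorem of \citet{dgz}, and it covers cyclic equilibria of every period.
\item In $n$-player MGs with two movers and two actions per state, computing the opening moves of a subgame-perfect equilibrium is PPAD-hard, with no restriction on memory (Theorem~\ref{thm:hist}). Here the accuracy and $1-\gamma$ are inverse polynomial, and there is no correlation device.
\end{itemize}

\section{Related work}

The closest results are those of \citet{dgz} and \citet{jms}, who proved PPAD-hardness of stationary equilibria in turn-based MGs. The former do so for two players and constant accuracy. Membership in PPAD is treated in \citep{deng,jms}, and restricted classes are studied further in \citep{hansen,farina}. The reductions in \citep{dgz,jms} turn a circuit with feedback into a game whose stationary equilibria are fixed points of the circuit. Our games simulate gates in the same spirit. However, a time-dependent equilibrium is only a \emph{run} of the circuit, and a run may oscillate forever without approaching a fixed point. Our main work is to deal with such runs.

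Several non-stationary notions are tractable. Correlated equilibria can be learned efficiently when incentives are measured from the start of play \citep{vlearning,dgz}. With a mediator who observes the history, \citet{gan} compute approximate correlated equilibria whose incentives hold after every history, in polynomial time for a fixed number of players. In the other direction, \citet{borgs} showed that history-dependent Nash equilibria of repeated games are PPAD-hard, using a stage game that is itself hard. In our games every stage is easy.

Impossibility theorems restrict deterministic dynamics that converge to Nash equilibrium \citep{hart,milionis}, and \citet{biggar} study the complexity of such dynamics. Our dynamics uses auxiliary variables and is read through a decoder, so it does not conflict with these results. Like the randomized rule of \citet{foster}, it relies on exhaustive search. \citet{pv} proved that locating limit cycles is PSPACE-complete, whereas for us a fixed point is also an acceptable answer.

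We use three earlier ideas. The source of hardness is the \textsc{Pure-Circuit} problem \citep{pure}. Undetermined signals are handled by Kleene's three-valued logic, as in metastability-containing circuits \citep{ffl}. Our interlocked dials follow the Chinese rings puzzle \citep{knuth}, and using them to obstruct cycles was suggested by Wilson's plugs for vector fields \citep{wilson}.

\section{Background and terminology}

An MG has players $i\in\{1,\dots,n\}$, a finite state set $\mathcal S$, finite action sets, rewards in $[-1,1]$, a transition function, and a discount factor $\gamma\in(0,1)$. A \emph{mover} at a state is a player with more than one action there. The game is \emph{turn-based} if each state has at most one mover. Games are given by rational tables indexed by the actions of the movers.

A \emph{strategy} maps each history of states and joint actions to a mixed action. Players randomize independently. The value of player $i$ at a history ending at time $k$ is $\mathbb E[\sum_{l\ge0}\gamma^l r^i_{k+l}]$. A \emph{Markov profile} is a sequence $(\boldsymbol\pi_0,\boldsymbol\pi_1,\dots)$, where $\boldsymbol\pi_k$ gives every player a mixed action at every state at time $k$. Its values are written $V^i_k(s)$. It is \emph{stationary} if the sequence is constant, and \emph{cyclic} if the sequence is periodic.

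\begin{definition}[Perfection]
A strategy profile is \emph{$\eps$-perfect up to time $T$} if, at every history ending at a time $k\le T$ in any state, no player can raise its value by more than $\eps$ by changing its own strategy. It is \emph{$\eps$-perfect} if this holds for all $T$.
\end{definition}

In a turn-based game with fixed $\gamma$ and $\eps$, backward induction over $T+O(1)$ steps gives a Markov profile that is $\eps$-perfect up to time $T$. Thus any polynomial $T$ is easy.

An instance of \textsc{Pure-Circuit} has $N$ vertices, each of which is an output of exactly one gate. A \emph{solution} is an assignment $\alpha$ of values in $\{0,1,\bot\}$ to the vertices that satisfies all gates. There are two types of gates.
\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=*]
\item NOR has inputs $f,g$ and output $h$. If $\alpha(f)=\alpha(g)=0$, then $\alpha(h)=1$. If $\alpha(f)=1$ or $\alpha(g)=1$, then $\alpha(h)=0$.
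\item PURIFY has input $f$ and outputs $g,h$. At least one of $\alpha(g),\alpha(h)$ lies in $\{0,1\}$. If $\alpha(f)\in\{0,1\}$, then both equal $\alpha(f)$.
\end{itemize}

\begin{lemma}[Restatement of \citep{pure}]\label{lem:pure}
Every instance of \textsc{Pure-Circuit} has a solution, and finding one is PPAD-complete.
\end{lemma}

\section{Convergent threshold scheme}

\subsection{Threshold dynamics}

\begin{definition}[Threshold network]
Let $\Lambda=280$. A \emph{threshold network} has nodes $v=1,\dots,M$ with integer affine forms $\ell_v(x)=c_v+\sum_u w_{vu}x_u$ satisfying $|c_v-\frac12|+\sum_u|w_{vu}|\le\Lambda$. A \emph{trajectory} is a finite or infinite sequence $x(0),x(1),\dots$ in $[0,1]^M$ such that
\begin{equation}\tag{TD}\label{eq:td}
\ell_v(x(t))\ge1\ \Rightarrow\ x_v(t+1)=1,\qquad
\ell_v(x(t))\le0\ \Rightarrow\ x_v(t+1)=0 .
\end{equation}
\end{definition}

When $0<\ell_v<1$, the next value is unconstrained. Trajectories thus include the orbits of the Lipschitz map that clips each $\ell_v(x)$ to $[0,1]$.

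Fix a \textsc{Pure-Circuit} instance, and encode assignments by strings of $d=2N$ bits. Let $\sig{Check}$ be a polynomial-size Boolean circuit that accepts exactly the encodings of solutions. Let $y^*$ be the lexicographically largest accepted string. It appears only in the analysis.

The outline is as follows. Each vertex has a dial that moves as its gate requests. This dial is interlocked with $d$ further dials, so that it can travel far only if they display every $d$-bit string. Hence either no vertex dial travels far, and together they behave like a fixed point of the circuit, or $y^*$ is displayed and recorded for good.

We describe the network as a machine with state variables in $[0,1]$. A \emph{round} updates all variables simultaneously, in the three stages below. Appendix~\ref{app:conv} compiles the machine into a threshold network.

\medskip
\textbf{\emph{1) Reading Stage:}} Let $p$ be a sum of $140$ state variables, or three times one state variable. For integers $k,k'$, define the \emph{tests}
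\[
\test{p\ge k}=\begin{cases}1,&p\ge k,\\ 0,&p\le k-1,\\ ?,&\text{otherwise,}\end{cases}
\qquad
\test{k\le p\le k'}=\test{p\ge k}\wedge\neg\test{p\ge k'+1}.
\]
The second test is $1$ on $[k,k']$ and $0$ outside $(k-1,k'+1)$. Tests are combined by Kleene's rules: a conjunction with an input $0$ is $0$, a disjunction with an input $1$ is $1$, and every other operation with an input $?$ gives $?$. The instruction ``variable $\leftarrow$ formula'' gives the variable the value of the formula in the next round if that value is $0$ or $1$. Otherwise the new value is an arbitrary number in $[0,1]$.

\medskip
\textbf{\emph{2) Moving Stage:}} Each vertex owns \emph{dials} $p_0,\dots,p_d$, and we add the vertex as a superscript when needed. A dial is the sum of its own $140$ state variables. Given a signal $\sig{up}_j$, the $k$-th variable of $p_j$ is updated by
\begin{equation}\label{eq:dial}
\text{variable }k\ \leftarrow\ \test{p_j\ge k+2}\vee\big(\sig{up}_j\wedge\test{p_j\ge k-2}\big),\qquad k=1,\dots,140.
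\end{equation}
Each dial has \emph{doors} at $b\in B_0\cup B_1$, where $B_0=\{20,60,100\}$ and $B_1=\{40,80,120\}$. Consecutive doors are opened by opposite ends of the next dial:
\[
\sig{open}_{j,b}=\begin{cases}\neg\test{p_{j+1}\ge1},&j<d,\ b\in B_0,\\ \test{p_{j+1}\ge140},&j<d,\ b\in B_1,\\ 1,&j=d.\end{cases}
\]
A dial follows a request $\sig{req}_j$, except that a closed door pushes it away:
\begin{align*}
\sig{below}_j&=\textstyle\bigvee_b\big(\neg\sig{open}_{j,b}\wedge\test{b-4\le p_j\le b-1}\big),\\
\sig{above}_j&=\textstyle\bigvee_b\big(\neg\sig{open}_{j,b}\wedge\test{b+1\le p_j\le b+4}\big),\\
\sig{up}_j&=\sig{above}_j\vee(\sig{req}_j\wedge\neg\sig{below}_j).
\end{align*}
A dial near a door asks the next dial to open it:
\[
\sig{req}_{j+1}=\textstyle\bigvee_{b\in B_1}\test{b-8\le p_j\le b+8},\qquad 0\le j<d .
\]
The requests of the top dials come from the gates:
\begin{align*}
\text{NOR:}\quad&\sig{req}^h_0=\neg\big(\test{p^f_0\ge50}\vee\test{p^g_0\ge50}\big),\\
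\text{PURIFY:}\quad&\sig{req}^g_0=\test{p^f_0\ge50},\qquad \sig{req}^h_0=\test{p^f_0\ge90}.
\end{align*}

\medskip
\textbf{\emph{3) Recording Stage:}} Each vertex also owns a \emph{display} $y\in[0,1]^d$ and a \emph{record} $z\in[0,1]^d$. For $\xi,\xi'\in\{y,z\}$, put $\bar\xi_j=\test{3\xi_j\ge2}$ and
\begin{align*}
\sig{good}(\xi)&=\sig{Check}(\bar\xi)\wedge\textstyle\bigwedge_{j=1}^d\big(\test{3\xi_j\ge3}\vee\neg\test{3\xi_j\ge1}\big),\\
\sig{beats}(\xi,\xi')&=\sig{good}(\xi)\wedge\big(\neg\sig{good}(\xi')\vee[\bar\xi>\bar\xi']\big),
\end{align*}
where $[\,\cdot>\cdot\,]$ is a circuit for lexicographic comparison. For $j=1,\dots,d$, the updates are
\begin{equation}\label{eq:record}
y_j\leftarrow\test{p_j\ge70},\qquad
z_j\leftarrow\big(\bar z_j\vee\sig{beats}(y,z)\big)\wedge\big(\bar y_j\vee\sig{beats}(z,y)\big).
\end{equation}

\subsection{Convergence to a solution}

The following statements hold for every initial state and for every resolution of the undetermined values. The first says that doors delay a dial but cannot stop it.

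\begin{lemma}\label{lem:follow}
Let $T_j=140\cdot8^{d-j}$ and $\beta\in\{0,1\}$. If $\sig{req}_j=\beta$ in rounds $t-T_j,\dots,t-1$, then $p_j(t)=140\beta$.
\end{lemma}

Define the \emph{walls} $W_1=[15,45]$, $W_2=[55,85]$ and $W_3=[95,125]$. Each contains one door of each type. A dial \emph{crosses} a wall during a time interval if it is at or below the left end in one round of the interval, and at or above the right end in another, in either order.

\begin{lemma}\label{lem:cross}
If the top dial of a vertex crosses a wall during $[0,t]$, then the record of that vertex equals $y^*$ in round $t$ and in all later rounds.
\end{lemma}

The \emph{decoder} forms $N+1$ candidates and returns one that is a solution. The first $N$ are the records. The last is the assignment
\begin{equation}\label{eq:alpha}
\alpha(f)=0\ \text{ if }p_0^f=0,\qquad \alpha(f)=1\ \text{ if }p_0^f=140,\qquad \alpha(f)=\bot\ \text{ otherwise}.
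\end{equation}
The decoder needs to know only which variables equal $0$ and which equal $1$.

\begin{theorem}\label{thm:conv}
From any \textsc{Pure-Circuit} instance one can construct, in polynomial time, a threshold network with $M$ nodes and a polynomial-time decoder with the following property. Along every trajectory, the decoder maps $x(t)$ to a solution for every $t\ge4^M$.
\end{theorem}

Convergence here means that the trajectory enters the set of points encoding a solution and stays there. It need not settle at a point. By Lemma~\ref{lem:pure}, the theorem applies to every problem in PPAD. One example is finding a stationary $\eps$-Nash equilibrium of an $n$-player MG with polynomially bounded $1/\eps$ and $1/(1-\gamma)$ \citep[Theorem~7]{jms}. Moreover, the network can be run by soft-max learners.

\begin{corollary}\label{cor:logit}
From any instance of a PPAD problem one can construct, in polynomial time, a two-action polymatrix game and a decoder with the following property. Suppose that in each iteration every player uses the soft-max, at a temperature $0<\tau\le1/30$, of its expected payoffs against the previous profile. Then from any initial profile, all profiles after exponentially many iterations decode to solutions.
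\end{corollary}

Up to the scale of the temperature, this rule is the discrete-time update of \citep{zhu} with unit step, applied to an auxiliary one-state game.

\section{Hardness of perfect equilibria}

In equilibrium, the policy at time $k$ responds to the policy at time $k+1$. A game can therefore run a network backwards in time, and an infinite future of play becomes an infinite past of the trajectory. The transient in Theorem~\ref{thm:conv} is then already over at time $0$.

\subsection{Two players with Markov policies}

Given a threshold network, add symbols $\mathrm{on}$ and $\mathrm{off}$ with $x_{\mathrm{on}}=1$ and $x_{\mathrm{off}}=0$. Write $\ell_v-\frac12$ as a linear form in the extended vector, and choose the coefficient of $\mathrm{off}$ so that the coefficients sum to zero. Its positive and negative parts have a common mass $m_v\in(0,\Lambda]$. Hence
\begin{equation}\label{eq:split}
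\ell_v(x)-\tfrac12=m_v\,(P_v^1-P_v^0)\cdot x
\end{equation}
for two distributions $P_v^1,P_v^0$ on $\{1,\dots,M,\mathrm{on},\mathrm{off}\}$.

Let $\lambda=1/(10\Lambda)$. The game has states $(v,i)$, where $v$ is a node or a symbol and $i\in\{1,2\}$. If $v$ is a node, player $i$ chooses $a\in\{0,1\}$ and receives $0$, and \emph{the other player} receives $a$. With probability $\lambda$ the next state is $(u,3-i)$ with $u\sim P_v^a$. Otherwise it is uniform on $\mathcal S$. If $v$ is a symbol, nobody moves, player $i$ receives $0$, the other player receives $x_v$, and the next state is uniform.

\begin{theorem}\label{thm:markov}
Fix a rational $\gamma\in(0,1)$ and let $\eps=10^{-11}\gamma$. Given a two-player turn-based MG with at most two actions per state and rewards in $\{0,1\}$, it is PPAD-hard to compute the first policy $\boldsymbol\pi_0$ of some $\eps$-perfect Markov profile. This remains true if every transition restarts uniformly with probability at least $0.999$, and if perfection is required only up to time $2^{|\mathcal S|}$.
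\end{theorem}

Because of the restarts, every state has probability at least $0.999/|\mathcal S|$ at every time $k\ge1$. So the hardness does not depend on incentives at unlikely states. The problem is also no harder than PPAD, since a stationary $\eps$-perfect profile is a valid answer.

\begin{corollary}\label{cor:cyclic}
For the games and the accuracy of Theorem~\ref{thm:markov}, it is PPAD-hard to compute an $\eps$-perfect cyclic profile of any period. The same holds for $\eps$-perfect Markov profiles in any representation from which $\boldsymbol\pi_0$ can be computed in polynomial time.
\end{corollary}

Correlating the actions afresh at each step changes nothing, because each state has at most one mover and the proof uses only deviations to a fixed action. Both statements therefore cover Markov correlated and coarse correlated equilibria that are perfect in our sense.

\subsection{\texorpdfstring{$n$}{n} players with arbitrary memory}

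Theorem~\ref{thm:markov} leaves players the option of reacting to past actions. To remove it we use a quitting game \citep{sv}, in which play has only one way to continue, so that the history carries no information beyond the time. Each node is simulated by a \emph{reader} who quits with a small probability. A \emph{guard} keeps that probability small. In this construction, set
\begin{equation}\label{eq:params}
\lambda=\frac1{72\Lambda},\quad \kappa=\frac\lambda M,\quad \zeta=\frac{\lambda\kappa}2,\quad \sigma=\frac\zeta\Lambda,\quad \omega=\frac{\lambda\sigma\kappa}8,\quad \eps=\frac{\lambda\kappa\omega}8,\quad \gamma=1-\kappa .
\end{equation}

There is an absorbing state with zero rewards, and a state $(v,i)$ for each node $v$ and each $i\in\{0,1\}$. Each state $(v,i)$ has its own reader and its own guard, so $n=4M$. These two are its only movers, and each chooses to quit or to continue. If either quits, the game is absorbed. Otherwise play moves from $(v,i)$ to $(v+1,i)$ when $v<M$. From $(M,i)$ it moves to $(1,1-i)$ with probability $\lambda$ and is absorbed with the remaining probability. Play starts at $(1,0)$. The nonzero rewards at $(v,i)$ are as follows.
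\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=*]
\item The guard receives $1-\kappa$ if both movers quit, and $-\kappa$ if it quits alone.
\item The reader receives $-1$ if both movers quit.
\item For each node $v'$, the reader of $(v',1-i)$ receives $-\sigma w_{v'v}$ if the reader of $(v,i)$ quits. When $v=1$, it also receives $-\sigma\kappa(c_{v'}-\frac12)$ regardless of the actions.
\end{itemize}

\begin{theorem}\label{thm:hist}
Consider $n$-player MGs with at most two movers per state and two actions per mover. For some $\eps=\Theta(n^{-3})$ and $1-\gamma=\Theta(n^{-1})$, it is PPAD-hard to compute the mixed actions used in the first $n/4$ steps by some $\eps$-perfect strategy profile. Strategies may depend on the entire history of states and actions, with independent randomization and no correlation device.
\end{theorem}

In these games there is one unabsorbed history of each length, so the requested output has polynomial size.

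\section{Conclusion}

Time-dependent policies do not make perfect equilibria of Markov games tractable. With two players the first Markov policy is already PPAD-hard. With $n$ players and inverse-polynomial accuracy, unrestricted memory does not help either, in the absence of a correlation device. The reason is a dynamics that can oscillate widely only by carrying out an exhaustive search. For two-player turn-based games, this gives a partial answer to the question of \citet{zhu}: common knowledge of the time is not enough for efficient computation, whereas a mediator who follows the history is \citep{gan}.

Our proofs do not cover a public random signal that persists across steps. Players would then respond to an average over several futures, and averaging may carry a dial past a closed door. We leave open whether the hardness survives such signals.

\begin{appendices}

\section{Proofs of Lemmas~\ref{lem:follow} and~\ref{lem:cross}}

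Write $p'$ for the position of a dial $p$ in the next round. In \eqref{eq:dial}, variable $k$ becomes $1$ if $k\le p-2$, and becomes $0$ if $k\ge p+3$. If $\sig{up}=1$, it becomes $1$ for all $k\le p+2$. If $\sig{up}=0$, it becomes $0$ for all $k\ge p-1$. Summing over $k$ gives
\begin{equation}\label{eq:step}
|p'-p|\le3,\qquad \sig{up}=1\Rightarrow p'\ge\min(140,p+1),\qquad \sig{up}=0\Rightarrow p'\le\max(0,p-1).
\end{equation}
Doors are $20$ apart. Hence, for $j<d$ and $\beta\in\{0,1\}$,
\begin{equation}\label{eq:ask}
b\in B_\beta\ \text{ and }\ |p_j-b|\le8\quad\Longrightarrow\quad\sig{req}_{j+1}=\beta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:follow}]
We use downward induction on $j$. For $j=d$ all doors are open. So $\sig{up}_d=\sig{req}_d$, and \eqref{eq:step} gives the claim.

Let $j<d$ and $\sig{req}_j=1$ throughout. Then $\sig{up}_j=1$ unless $p_j\in(b-5,b)$ for some door $b$ with $\sig{open}_{j,b}\ne1$. Put $I_b=(b-8,b)$. Outside these six intervals the dial rises, or stays at $140$. It cannot leave $I_b$ downward, because it rises on $(b-8,b-5]$ and falls by at most $3$ from $(b-5,b)$. So the rounds spent in $I_b$ are consecutive.

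By \eqref{eq:ask}, $\sig{req}_{j+1}$ is constant during these rounds and requests the end that opens $b$. By induction, $\sig{open}_{j,b}=1$ in all of them except possibly the first $T_{j+1}$. While the door is open, the dial rises by at least $1$ per round. Thus it spends at most $T_{j+1}+8$ rounds in $I_b$. It spends at most $140$ rounds outside the intervals and below $140$, since its successive positions in those rounds increase by at least $1$. So it reaches $140$ within $6(T_{j+1}+8)+140\le T_j$ rounds, and it stays there.

If $\sig{req}_j=0$, then $\sig{up}_j=\sig{above}_j$, which is $0$ unless $p_j\in(b,b+5)$ for some $b$ with $\sig{open}_{j,b}\neq1$. The same argument applies with $I_b=(b,b+8)$ and the directions reversed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
\emph{Step 1: a crossing forces a sweep of the next dial.} Suppose $j<d$ and $p_j$ crosses $W=[b-5,b+25]$ during $[t_1,t_2]$, where $b\in B_0$. We claim that there are rounds $t_1\le t'<t''\le t_2-2$ such that $p_j\in W$ throughout $[t',t'']$, one of $p_{j+1}(t'),p_{j+1}(t'')$ is below $1$, and the other is above $139$.

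Consider an upward crossing, and shrink the interval so that $p_j(t_1)\le b-5$ and $p_j(t_2)\ge b+25$. Let $t''+1$ be the first round after $t_1$ with $p_j>b+19$. Let $t'$ be the last round before it with $p_j\le b-1$. By \eqref{eq:step},
\[
p_j(t')\in(b-4,b-1],\qquad p_j(t'')\in(b+16,b+19],
\]
and $p_j\in W$ on $[t',t'']$. Since $p_j(t''+1)\le b+22$, we have $t''\le t_2-2$. If $\sig{open}_{j,b}=0$ in round $t'$, then $\sig{below}_j=1$ and $\sig{above}_j=0$, so the dial would fall. It rises, so $\sig{open}_{j,b}\ne0$, which means $p_{j+1}(t')<1$. In the same way $\sig{open}_{j,b+20}\ne0$ in round $t''$, so $p_{j+1}(t'')>139$.

For a downward crossing, let $t''+1$ be the first round with $p_j<b+1$, and let $t'$ be the last earlier round with $p_j\ge b+21$. In rounds $t'$ and $t''$ the dial lies between $1$ and $4$ above the doors $b+20$ and $b$, respectively, and it falls. If the corresponding signal $\sig{open}$ were $0$, then $\sig{above}_j=1$ and the dial would rise. The claim follows as before.

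\emph{Step 2: the string $y^*$ is displayed.} Apply Step 1 to the top dial. During the resulting interval, $p_1$ crosses all three walls. Apply Step 1 to its crossing of $W_1$ if $y_1^*=0$, and of $W_3$ if $y^*_1=1$. Continue with $p_2,\dots,p_{d-1}$, obtaining nested intervals. In the last interval $p_d$ crosses the wall selected by $y_d^*$. It lies in that wall in some round, because its steps have length at most $3$. Hence in some round $t_0\le t-2$ we have $p_j\in W_{1+2y_j^*}$ for all $j=1,\dots,d$. By \eqref{eq:record}, $y(t_0+1)=y^*$.

\emph{Step 3: it is recorded for good.} It suffices to show that if $y=y^*$ or $z=y^*$ in one round, then $z=y^*$ in the next. The update of $z$ is symmetric in $y$ and $z$, so assume $y=y^*$ and let $z$ be arbitrary. Then $\bar y=y^*$ and $\sig{good}(y)=1$.

If some $\bar z_j$ equals $?$, then $1<3z_j<2$, so the $j$-th conjunct of $\sig{good}(z)$ is $0$. Therefore either $\sig{good}(z)=0$, or $\bar z$ is a Boolean string accepted by $\sig{Check}$, in which case $\bar z\le y^*$. In both cases $\sig{beats}(z,y)=0$, so the second factor in \eqref{eq:record} is $y^*_j$. If $\bar z=y^*$, the first factor is $1$ whenever $y_j^*=1$. If $\bar z\ne y^*$, then $\sig{beats}(y,z)=1$, and the first factor is $1$. So the formula has the value $y^*_j$.
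\end{proof}

\section{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:logit}}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Step 1: the machine encodes a solution after $T_0$ rounds.} Start from any state. If some top dial crosses a wall during $[0,T_0]$, a record is a solution by Lemma~\ref{lem:cross}. Suppose none does, and define $\alpha$ by \eqref{eq:alpha} in round $T_0$. For every vertex $f$, the following hold on $[0,T_0]$.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item If $\alpha(f)=0$, then $p_0^f<45$ throughout, since $W_1$ is not crossed. So $\test{p^f_0\ge50}$ and $\test{p^f_0\ge90}$ are constantly $0$.
\item If $\alpha(f)=1$, then $p_0^f>95$ throughout, since $W_3$ is not crossed. So both tests are constantly $1$.
\item Since $W_2$ is not crossed, either $p_0^f>55$ throughout or $p_0^f<85$ throughout. So the first test is constantly $1$ or the second is constantly $0$.
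\end{enumerate}
By Lemma~\ref{lem:follow}, a vertex whose top request is constantly $\beta\in\{0,1\}$ has $\alpha$-value $\beta$. Thus (a) and (b) give both NOR conditions and the second PURIFY condition, and (c) gives the first PURIFY condition. So $\alpha$ is a solution.

\emph{Step 2: compilation.} A test $\test{p\ge k}$ with $1\le k\le140$ becomes a node with form $p-k+1$. Tests with other values of $k$ are constants. Negation, conjunction, disjunction and copying become nodes with forms $1-x_u$, $x_u+x_{u'}-1$, $x_u+x_{u'}$ and $x_u$. All these forms satisfy the bound $\Lambda=280$.

Insert copying nodes so that one round is a layered circuit of polynomial size and depth $D\ge2$. The state variables form layer $0$, the tests form layer $1$, and the new state variables form layer $D$. Then identify layer $D$ with layer $0$.

Fix a trajectory and a time $t$. By induction on $l$ and \eqref{eq:td}, suppose the formula of a node in layer $l$ has Kleene value $0$ or $1$ on the state variables at time $t$; then the node has that value at time $t+l$. So the state variables at times $t,t+D,t+2D,\dots$ form a run of the machine. Step 1 then shows that $x(t)$ decodes to a solution whenever $t\ge DT_0$. Finally, $D\le M$ and $M\ge140N$, so $DT_0=140D\cdot64^N\le4^M$.
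\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logit}]
Reduce the instance to \textsc{Pure-Circuit} and take the network above. No form $\ell_v$ depends on $x_v$. Let player $v$ earn $\ell_v(\boldsymbol a)-\frac12$ for action $1$, and $0$ for action $0$. Let $x_v(t)$ be its probability of action $1$. Obtain $\tilde x(t)$ by rounding the entries that lie within $1/(4\Lambda)$ of $0$ or $1$. Then $|\ell_v(x)-\ell_v(\tilde x)|\le\frac14$. If $\ell_v(\tilde x(t))\ge1$, action $1$ is better by at least $\frac14$, so
\[
1-x_v(t+1)\le e^{-1/(4\tau)}\le e^{-7.5}<1/(4\Lambda).
\]
The case $\ell_v(\tilde x(t))\le0$ is symmetric. So $\tilde x$ is a trajectory, and Theorem~\ref{thm:conv} applies.
\end{proof}

\section{Proofs of Theorem~\ref{thm:markov} and Corollary~\ref{cor:cyclic}}

Build the game from the network of Theorem~\ref{thm:conv}. Here $\lambda=1/2800$, so $1-\lambda\ge0.999$ and $\eps\le\gamma\lambda^3$. Put $T=4^M$, which is at most $2^{|\mathcal S|}$. Consider a Markov profile that is $\eps$-perfect up to time $T$. Let $x_v^i(k)$ be the probability of action $1$ at $(v,i)$ at time $k$, with the fixed values $1$ and $0$ for the two symbols. Obtain $\tilde x^i(k)$ by rounding the entries that lie within $\lambda$ of $0$ or $1$.

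For either player, the Bellman equation has the form
\[
V_k(s)=r_k(s)+\gamma(1-\lambda)\bar V_{k+1}+\gamma\lambda E_k(s),
\]
where $r_k(s)\in[0,1]$ is the expected reward, $\bar V_{k+1}$ is the uniform average of $V_{k+1}$, and $E_k(s)$ is some average of $V_{k+1}$. Write $\operatorname{sp}$ for maximum minus minimum. Then $\operatorname{sp}V_k\le1+\lambda\operatorname{sp}V_{k+1}$. Values are bounded, so $\operatorname{sp}V_k\le1/(1-\lambda)\le2$ for all $k$. It follows that
\[
V^i_{k+1}(u,3-i)=x_u^{3-i}(k+1)+C+e_u,\qquad 0\le e_u\le2\lambda,
\]
where $C$ does not depend on $u$.

Let $\Delta$ be the advantage of action $1$ over action $0$ for player $i$ at $(v,i)$ at time $k$. The mover's reward and the restart do not depend on the action, and $C$ cancels between $P^1_v$ and $P^0_v$. By \eqref{eq:split},
\[
\frac{\Delta}{\gamma\lambda}=\sum_u\big(P_v^1(u)-P_v^0(u)\big)V^i_{k+1}(u,3-i)
=\frac{\ell_v(\tilde x^{3-i}(k+1))-\frac12}{m_v}+e,\qquad|e|\le4\lambda .
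\]
The terms $e_u$ and the rounding each contribute at most $2\lambda$ to $|e|$.

We have $1/(2m_v)\ge1/(2\Lambda)=5\lambda$. So if $\ell_v(\tilde x^{3-i}(k+1))\ge1$, then $\Delta\ge\gamma\lambda^2$. Playing $1$ now and conforming afterwards gains $(1-x^i_v(k))\Delta$, which is at most $\gamma\lambda^3$ when $k\le T$. Hence $\tilde x_v^i(k)=1$. Symmetrically, $\ell_v(\tilde x^{3-i}(k+1))\le0$ gives $\tilde x_v^i(k)=0$.

Let $i_k=1$ for even $k$ and $i_k=2$ for odd $k$. We have shown that
\[
\tilde x^{i_T}(T),\ \tilde x^{i_{T-1}}(T-1),\ \dots,\ \tilde x^{1}(0)
\]
is a trajectory with $T$ steps. By Theorem~\ref{thm:conv}, its last point decodes to a solution. That point is computed from $\boldsymbol\pi_0$ alone, so Lemma~\ref{lem:pure} gives the theorem. Every output described in Corollary~\ref{cor:cyclic} provides such a $\boldsymbol\pi_0$. \qed

\section{Proof of Theorem~\ref{thm:hist}}

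Build the game from the network of Theorem~\ref{thm:conv}, with the parameters \eqref{eq:params}. Then $\eps=\lambda^3\kappa^3/(128\Lambda)=\Theta(n^{-3})$ and $1-\gamma=\Theta(n^{-1})$. Fix an $\eps$-perfect profile. Divide the unique unabsorbed play from $(1,0)$ into \emph{laps} $k=0,1,\dots$ of $M$ steps each.

At one step of this play, let $p$ and $q$ be the quitting probabilities of the reader and the guard. Let $C_R$ and $C_G$ be their values conditional on both continuing. Their gains from continuing rather than quitting are
\[
D_R=q+(1-q)C_R,\qquad D_G=\kappa-p+(1-p)C_G .
\]
Deviations at this one step give
\begin{equation}\label{eq:ic}
pD_R\le\eps,\qquad (1-p)D_R\ge-\eps,\qquad qD_G\le\eps,\qquad(1-q)D_G\ge-\eps .
\end{equation}

\emph{Step 1: quitting is rare.} A guard secures $0$ by never quitting, so $C_G\ge-\eps$. A reader who never quits loses at most $\sigma\Lambda=\zeta$ from the quitting of another reader, which happens at most once. Each lap is followed by another with probability at most $\lambda$, so its expected unconditional losses are at most $2\sigma\kappa\Lambda\le\zeta$. Hence $C_R\ge-2\zeta-\eps\ge-3\zeta$.

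Suppose $q>4\zeta$. Then $D_R\ge\zeta$, so $p\le\eps/\zeta=\omega/4\le\kappa/2$. Then $D_G\ge\kappa/4$, so $q\le4\eps/\kappa<4\zeta$, a contradiction. Thus $q\le4\zeta\le\kappa$ at every step.

A guard earns only when it quits, and then at most $1$. So $C_G\le4\zeta(\lambda^2+\lambda^4+\cdots)\le\zeta$. By \eqref{eq:ic}, $D_G\ge-2\eps$. Therefore, at every step,
\[
p\le\kappa+\zeta+2\eps\le(1+\lambda)\kappa\le2\kappa .
\]

Let $p_v(k)$ be the reader's quitting probability at step $v$ of lap $k$. Set $\tilde x_v(k)=0$ if $p_v(k)\le\lambda\kappa$, set $\tilde x_v(k)=1$ if $p_v(k)\ge(1-\lambda)\kappa$, and set $\tilde x_v(k)=p_v(k)/\kappa$ otherwise. Then $|\tilde x_v(k)-p_v(k)/\kappa|\le\lambda$.

\emph{Step 2: a reader's value measures the next lap.} Each step has $\gamma(1-p)(1-q)\ge1-4\kappa$, so a product of at most $M$ such factors is at least $1-4\lambda$. The reader at step $v$ of lap $k$ receives nothing in the rest of that lap. Hence $C_R=\theta U$, where $\lambda/2\le\theta\le\lambda$ and $U$ is its value at the start of lap $k+1$. Moreover,
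\[
U=-\sigma\kappa\Big(c_v-\tfrac12+\sum_u w_{vu}\,\theta_u\,\frac{p_u(k+1)}\kappa\Big)+U',
\]
where $\theta_u\in[1-4\lambda,1]$ is the discounted probability of reaching step $u$ within the lap, and $U'$ comes from later laps.

We have $|\theta_up_u(k+1)/\kappa-\tilde x_u(k+1)|\le9\lambda$. Once a lap is reached, the reader's expected absolute reward in it is at most $2\kappa\cdot4\zeta=8\sigma\kappa\Lambda$ if it moves in that lap, and at most $2\sigma\kappa\Lambda$ otherwise. So $|U'|\le8\sigma\kappa\Lambda\lambda/(1-\lambda)\le9\sigma\kappa\Lambda\lambda$. Since $18\Lambda\lambda=\frac14$,
\[
\Big|\frac{U}{\sigma\kappa}+\ell_v(\tilde x(k+1))-\frac12\Big|\le\frac14 .
\]
Thus $\ell_v(\tilde x(k+1))\le0$ implies $C_R\ge\omega$, and $\ell_v(\tilde x(k+1))\ge1$ implies $C_R\le-\omega$.

\emph{Step 3: the reader acts as a threshold node.} If $C_R\ge\omega$, then $D_R\ge\omega$. So $p\le\eps/\omega\le\lambda\kappa$, and $\tilde x_v(k)=0$.

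If $C_R\le-\omega$, then \eqref{eq:ic} gives $-2\eps\le D_R\le q-\omega/2$, so $q\ge\omega/4$. Applying \eqref{eq:ic} to the guard gives
\[
\kappa-p-\eps\le D_G\le4\eps/\omega=\lambda\kappa/2 .
\]
So $p\ge(1-\lambda)\kappa$, and $\tilde x_v(k)=1$.

It follows that $\tilde x(4^M),\dots,\tilde x(1),\tilde x(0)$ is a trajectory. By Theorem~\ref{thm:conv}, $\tilde x(0)$ decodes to a solution of the \textsc{Pure-Circuit} instance. It is computed from the mixed actions of the first $M=n/4$ steps, so Lemma~\ref{lem:pure} completes the proof. \qed

\end{appendices}
\end{document}
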